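\documentclass[10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}

\title{One Bit of Cooperation Can Increase the Capacity of a Diamond Relay Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperation facilitator (CF) in a diamond network observes what the relays have received and sends them a common message at rate $C_{CF}$. For some networks, the capacity is known to have infinite slope at $C_{CF}=0$. This work shows that it can be discontinuous there, under the average-error criterion. The networks constructed for this purpose have one source, one destination, one layer of many relays, and finite-alphabet memoryless channels. For every $k\ge1$ and $\epsilon>0$, there is such a network in which $k$ bits of cooperation per block, regardless of the blocklength, multiply the capacity by more than $2^k-\epsilon$. No finite-alphabet diamond network admits a factor above $2^k$. The discontinuity can also occur when the relays reach the destination over separate noiseless links. Among networks of that kind, the additive gain from one bit per block is unbounded. In both settings the strong converse can fail.
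\end{abstract}

\section{Introduction}

How much can a very small link contribute to a network? The edge removal problem~\cite{HEJ} makes this question precise, and the cooperation facilitator (CF) provides some of its most surprising answers. A CF is a node that listens to several encoders and returns a short message to them. For many multiple-access channels (MACs), the sum-capacity has infinite slope at zero as a function of the CF rate $C_{CF}$~\cite{NEL}. Under the maximal-error criterion, even a bounded number of bits per block can change the capacity of a network~\cite{LE,NLE}. Under the average-error criterion, in contrast, the sum-capacity of the two-user discrete MAC is continuous at $C_{CF}=0$~\cite{NLE}.

Kosut and Kliewer~\cite{KK} showed that, for discrete memoryless networks, continuity with respect to a suitably connected extra link is equivalent to the exponentially strong converse. Both hold when the cut-set bound is tight~\cite{FT,KK}. The weakest property in their hierarchy says that a bounded number of extra bits leaves the average-error capacity unchanged, and they consider it likely to hold in all realistic systems~\cite[Remark~7]{KK}.

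Kosut, Effros, and Langberg~\cite{KEL} moved the CF into the interior of a network. In their diamond model, one source reaches a layer of relays through a broadcast channel, the relays reach one destination through a MAC, and the CF connects the relays. They showed that the capacity can have infinite slope at $C_{CF}=0$, even when the MAC consists of orthogonal links. The gains that they establish vanish with $C_{CF}$, and they leave open how large the gain can be.

There are two reasons to expect that it must vanish. First, there is only one source. The maximal-error and average-error capacities therefore coincide, which removes the mechanism behind~\cite{LE,NLE}. Moreover, if a few CF bits depend on the message, the source can fix them by discarding codewords. If they depend on the noise, one might hope to fix them by having the relays overwrite a few received symbols. Second, when the links to the destination are orthogonal, the destination hears every relay separately and can try each possible value of those bits itself.

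This paper shows that neither consideration prevents a jump in capacity. We construct finite-alphabet diamond networks in which $k$ bits from the CF multiply the capacity by a factor arbitrarily close to $2^k$, and we show that this factor is optimal. In these networks the capacity is the same for all $C_{CF}>0$, so the whole benefit of cooperation arrives at rate zero. We then construct networks with orthogonal noiseless links in which one bit gives an arbitrarily large additive gain. Both constructions use many relays and specially designed channels. They do not settle continuity for the single-relay channel of~\cite{KEL}, for networks with few relays, or for Gaussian networks.

The starting point is a folklore hat puzzle. Each of $n$ players sees every one of $n$ fair bits except one, which the player must guess. Any single guess is right with probability $1/2$, yet all the guesses are right once the parity is announced. Our network passes information at a given time only if the relays win a round of a similar game. The difficulty is to enforce the rule that a player may use every bit but its own, because a memoryless channel treats all positions alike. We let the source codeword describe a graph on the positions of the block, and we impose linear equations indexed by pairs of positions. On pairs of equal positions, the equations are overdetermined for every code of high rate. On pairs of distinct positions, they can be arranged in a forest and solved.

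Several tools come from elsewhere. Multi-player games were built into MACs in~\cite{LALS}, and were used in~\cite{W} to prove that Gaussian relay capacities can be uncomputable. We constrain the relays by self-correction and low-degree testing~\cite{BLR,AKKLR,BKSSZ}. The passage to orthogonal links draws on conditional disclosure of secrets~\cite{GIKM} and privacy amplification~\cite{BBCM}. As in the three-relay example of~\cite{KEL}, it masks the message by noise that other relays must help to remove.

Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} gives the network with the optimal multiplicative gain, and Section~\ref{sec:orth} treats orthogonal links. The proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

\emph{Notation}: We write $[n]=\{1,\ldots,n\}$, and $\F$ is the field with two elements. Logarithms are binary. For $u,v\in\F^n$, the coordinatewise product is $u*v$. The indicator vector of $\calT\subseteq[n]$ is $1_\calT$, and $1_j=1_{\{j\}}$. Every function $\F^n\to\F$ has a unique expression as a sum of square-free monomials. Degrees and coefficients always refer to this expression.

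We use the model of~\cite{KEL}. A \emph{diamond network} consists of a memoryless broadcast channel $p(y_1,\ldots,y_N|x)$ and a memoryless MAC $p(y|x_1,\ldots,x_N)$. All alphabets in this paper are finite. In a code of blocklength $n$ and rate $R$, the following maps are applied in order:
\begin{itemize}
\item the source maps a uniform message $M\in[2^{nR}]$ to $X^n$;
\item the CF maps $(Y_1^n,\ldots,Y_N^n)$ to $K\in[2^{nC_{CF}}]$;
\item relay $p\in[N]$ maps $(Y_p^n,K)$ to $X_p^n$;
\item the destination maps $Y^n$ to an estimate $\hat M$.
\end{itemize}
The capacity $C(C_{CF})$ is the supremum of the rates at which $P_e=\Pr(\hat M\ne M)$ can be made to vanish as $n\to\infty$.

Let $C^{(k)}$ denote the capacity when $K$ is instead restricted to $[2^k]$ at every blocklength. Then
\begin{equation}\label{order}
C(0)\le C^{(k)}\le C(C_{CF})\quad\text{for all }C_{CF}>0.
\end{equation}

\emph{Main question:} Can $C(C_{CF})$ be discontinuous at zero, and by how much can $C^{(k)}$ exceed $C(0)$?

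\section{The Largest Benefit of $k$ Bits}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $d\ge2$ be integers, and put
\begin{equation}\label{R0}
R_0=2^{-k}d+\sqrt{2d}+4.
\end{equation}
There is a diamond network, with a deterministic MAC and output alphabet $\calY=\F^d$, that has the following properties.
\begin{enumerate}
\item For every even $n\ge2(2d)^8$, there is a code of rate $d$ with $P_e=0$ in which the CF sends $k$ bits. Hence $C^{(k)}=C(C_{CF})=d$ for all $C_{CF}>0$.
\item For every $n$, every distribution of $X^n$, and all relay encoders that do not use the CF, $H(Y^n)\le nR_0$. Hence $C(0)\le R_0$.
\end{enumerate}
The number of relays and the alphabets depend on $k$ and $d$.
\end{theorem}

\begin{IEEEproof}
The network is constructed in Sections~\ref{sec:cert} and~\ref{sec:net}. See Appendix~\ref{app:main} for the analysis.
\end{IEEEproof}

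\begin{corollary}\label{cor:ratio}
Every diamond network satisfies $C^{(k)}\le2^kC(0)$. The supremum of $C^{(k)}/C(0)$ over diamond networks with $C(0)>0$ is exactly $2^k$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{example}
For $k=1$ and $d=32$, the capacity is at most $28$ bits per channel use without cooperation. With a single CF bit for the whole block, it is $32$.
\end{example}

\begin{remark}\label{rem:sc}
The CF message in Theorem~\ref{thm:main} consists of $k$ parities of the channel noise. It is independent of the source message, it is computed from one relay's observation, and only one other relay uses it. A link between these two relays can therefore replace the CF. If $k=1$ and the second relay simply assumes that the bit is zero, then rate $d$ is attained without cooperation with $P_e\le1/2$. Thus the strong converse fails when $k=1$ and $d\ge32$.
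\end{remark}

\subsection{Certificates}\label{sec:cert}

We first describe the algebraic conditions that the network will enforce. Let $q=(2d)^{16}$. A \emph{name} is a triple
\[
a=(b,b',h)\in\F^d\times\F^d\times[q],
\]
and $h$ is its \emph{label}. An input letter is a list of $2d+1$ names,
\[
x=(a,\ a_1^+,\ldots,a_d^+,\ a_1^-,\ldots,a_d^-).
\]
In the intended code, the positions of the block are the vertices of a directed graph with in-degree and out-degree $d$. Each edge carries one message bit. The name $a$ lists the bits on the outgoing and incoming edges of a vertex, and $a_r^+,a_r^-$ are the names of its neighbors. The converse will not assume that a code has this form.

Given $x^n$, denote the names at position $j$ by $a_j,a^+_{r,j},a^-_{r,j}$. Denote the components of $a_j$ by $b_{r,j},b'_{r,j}$ ($r\in[d]$) and $h_j$. These define vectors $b_r,b'_r\in\F^n$. For $c\in[q]$, let $\chi_c$ be the indicator vector of $\{j:h_j=c\}$. Define the \emph{tail} and \emph{head records}
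\[
\tau_{r,j}=(b_{r,j},a_j,a^+_{r,j}),\qquad
\eta_{r,j}=(b'_{r,j},a^-_{r,j},a_j).
\]
Fix one injective fixed-length binary encoding of such triples. Let $\tau_r^\nu,\eta_r^\nu\in\F^n$ list the $\nu$th bits of these records.

A \emph{certificate} is a collection of multilinear forms on $\F^n$. It consists of a bilinear form $A$ and, for each $r\in[d]$, a linear form $\mu_r$, bilinear forms $A'_r,A''_r,G_r$, and trilinear forms $B_r,B'_r$. Its \emph{value} at $x^n$ is
\begin{equation}\label{value}
\textstyle\sum_{r\in[d]}\mu_r(b_r).
\end{equation}

Let $s=(s_1,\ldots,s_k)$ with $s_\alpha\in\F^n$, and let $\hat s\in\F^k$. The certificate \emph{accepts} $(x^n,s,\hat s)$ if the following equations hold for all $r\in[d]$ and all $t,u,v\in\F^n$. First, for $(F,F',B)$ equal to each of $(A,A'_r,B_r)$ and $(A'_r,A''_r,B'_r)$, and for every $\nu$,
\begin{align}
B(t*\eta_r^\nu,u,v)+B(t,u*\tau_r^\nu,v)&=0,\label{T1}\\
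B(t,b_r,v)+F(t*b'_r,v)&=0,\label{T2}\\
B(b'_r,u,v)+F'(v,u*b_r)&=0.\label{T3}
\end{align}
Second, for every $c\in[q]$, with $\bar t=t*\chi_c$ and $\bar u=u*\chi_c$,
\begin{equation}\label{T4}
A(\bar t,\bar u)+A''_r(\bar t,\bar u)+G_r(\bar t,\bar u)+\mu_r(\bar t*\bar u)=0.
\end{equation}
Third, for every $\alpha\in[k]$,
\begin{equation}\label{T5}
G_r(s_\alpha,t)+\hat s_\alpha\,\mu_r(t)=0.
\end{equation}

Informally, \eqref{T1}--\eqref{T3} say that $A''_r$ is obtained from $A$ by moving both arguments along the $r$th outgoing edge. Equation~\eqref{T4} is the linear system on pairs of positions. The form $G_r$ is an error term in that system, and \eqref{T5} permits this error only if $\hat s$ correctly predicts its effect on $s$.

When the parities of $s$ are known, every message bit has a certificate.

\begin{lemma}\label{lem:complete}
Let $n\ge2(2d)^8$ be even. There is an encoder that extends each choice of $b_1,\ldots,b_d\in\F^n$ to a codeword $x^n$, with the following property. For each $(r_0,i)\in[d]\times[n]$, there is a certificate with value $b_{r_0,i}$ that accepts $(x^n,s,\hat s)$ for every codeword $x^n$ and every $s$, provided that $\hat s_\alpha=\sum_js_{\alpha,j}$ for all $\alpha$.
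\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:complete}.
\end{IEEEproof}

The network will control the relays only up to polynomials of lower degree, so the converse needs a wider class of certificates. A \emph{term} is an individual occurrence of a form, with its arguments, in \eqref{value}--\eqref{T5}. In a \emph{perturbed certificate}, each term $F(w_1,\ldots,w_D)$ is replaced by
\[
F(w_1,\ldots,w_D)+E(w_1,\ldots,w_D),
\]
where $E:\F^{Dn}\to\F$ has degree less than $D$. The perturbation $E$ is part of the certificate and may differ from term to term. Value and acceptance are defined using the perturbed terms. A perturbed certificate is \emph{guess-free} if $G_r=0$ for all $r$.

\begin{lemma}\label{lem:sound}
The following hold for every $n$.
\begin{enumerate}
\item Fix $\hat s$ and a perturbed certificate that is not guess-free. The fraction of $s$ for which it accepts $(x^n,s,\hat s)$ for some $x^n$ is at most $2^{-k}$.
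\item Let $\calC\subseteq\calX^n$ be nonempty. Consider all guess-free perturbed certificates that satisfy \eqref{T1}--\eqref{T4} for every $x^n\in\calC$ and all $t,u,v$. Their values, as functions on $\calC$, lie in a space spanned by the constants and at most $\sqrt{2d}\,n$ further functions.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:sound}.
\end{IEEEproof}

Thus certificates that involve a guess can carry all $dn$ message bits, whereas guess-free certificates can carry at most $\sqrt{2d}\,n$ bits.

\subsection{The Network}\label{sec:net}

We describe the broadcast channel on whole blocks. All noise bits are independent and uniform. Coordinate $j$ of every observation is a fixed function of $x_j$ and of coordinate $j$ of the noise, so the channel is memoryless. The lists of forms and terms do not depend on $n$, and neither does the network.

The channel draws $s_1,\ldots,s_k\in\F^n$. One relay, the \emph{observer}, sees $s$ and has a one-letter MAC input alphabet. Another, the \emph{guesser}, sees a constant and has MAC input $\hat s\in\F^k$. The remaining relays have binary MAC inputs and form $\Lambda$ identical \emph{groups}, where $\Lambda$ is chosen in Appendix~\ref{app:main}. Different groups share $x^n$ and $s$, and otherwise use independent noise.

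A group is responsible for $d$ certificates. The channel draws $t,u,v\in\F^n$ for the group. For each of the $d$ certificates, the group contains the following relays.
\begin{enumerate}
\item Each form with $D$ arguments has a \emph{reference relay}, which sees a fresh uniform $z\in(\F^n)^D$.
\item For each term $F(w_1,\ldots,w_D)$, the channel draws a fresh uniform $\rho\in(\F^n)^D$. The term has one \emph{evaluation relay} for each $\omega\in\F^D$, which sees
\[
\rho^\omega=(\rho_1+\omega_1w_1,\ldots,\rho_D+\omega_Dw_D).
\]
\item Each evaluation relay is joined to the reference relay of its form by a \emph{cube}. The channel draws fresh uniform $\Delta_1,\ldots,\Delta_D\in(\F^n)^D$ and sets $\Delta_{D+1}=z+\rho^\omega$. The cube has one relay for each $\lambda\in\F^{D+1}$, which sees
\[
z+\lambda\cdot\Delta=z+\lambda_1\Delta_1+\cdots+\lambda_{D+1}\Delta_{D+1}.
\]
For $\lambda=0$ and $\lambda=(0,\ldots,0,1)$, these are the reference relay and the evaluation relay. The others are new.
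\end{enumerate}

In each channel use, the MAC evaluates every term as the sum in $\F$ of the inputs of its evaluation relays. A group \emph{passes} if the inputs in each of its cubes sum to zero and these evaluations satisfy \eqref{T1}--\eqref{T5}, with $\hat s$ supplied by the guesser. The \emph{output of a group} is the vector in $\F^d$ obtained by inserting the evaluations into \eqref{value} for each of its $d$ certificates. If all groups pass and have the same output, then $Y$ is that output. Otherwise $Y=0$.

The relays are free to use arbitrary functions of their observations. The next lemma shows that a group which is likely to pass must nevertheless be using certificates.

\begin{lemma}\label{lem:compile}
For every $\gamma>0$ there is $\epsilon\in(0,1)$, depending only on $\gamma,d,k$, with the following property. Fix $n$, a guess $\hat s$, and for each relay in one group a Boolean function of its length-$n$ observation. Then there are $d$ perturbed certificates such that, for every $(x^n,s)$ given which the group passes with probability at least $1-\epsilon$,
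\begin{enumerate}
\item all $d$ certificates accept $(x^n,s,\hat s)$;
\item given $(x^n,s)$, the output of the group equals the vector of their values at $x^n$ with probability at least $1-\gamma$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:compile}.
\end{IEEEproof}

\section{Networks with Orthogonal Links}\label{sec:orth}

In Section~\ref{sec:main}, the MAC compares the relays' inputs and discards them if they are inconsistent. We now show that a discontinuity does not require any interaction in the MAC. Say that a diamond network has \emph{orthogonal noiseless links} if $Y=(X_1,\ldots,X_N)$.

\begin{theorem}\label{thm:orth}
For all integers $k\ge1$ and $d\ge2$, there is a diamond network with orthogonal noiseless links for which
\begin{equation}\label{gap}
C^{(k)}-C(0)\ge(1-2^{-k})d-\sqrt{2d}-7.
\end{equation}
The number of relays and the alphabets depend on $k$ and $d$. In particular, $C^{(1)}-C(0)$ is unbounded over networks with orthogonal noiseless links.
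\end{theorem}

\begin{IEEEproof}
The network is described next. See Appendix~\ref{app:orth} for the analysis.
\end{IEEEproof}

The idea is to move the comparison into the broadcast channel. A relay must send a long token to commit to a symbol, and its link has room for one token per channel use. The destination can decrypt an additional message only if it receives tokens for a consistent tuple of symbols.

Start from the network of Theorem~\ref{thm:main}. Let it have $N$ relays, with observations $Y_p$ and input alphabets $\calX_p$, and let $\psi$ be its MAC function. Write $b(x)\in\F^d$ for the component $b$ of the first name in $x$. Put $Y_{N+1}=b(x)$, $\calX_{N+1}=\calX$, and $\Xi=\prod_{p=1}^{N+1}\calX_p$. A tuple $\xi\in\Xi$ is \emph{correct for $x$} if
\[
\psi(\xi_1,\ldots,\xi_N)=b(x)\quad\text{and}\quad\xi_{N+1}=x.
\]
Set
\begin{equation}\label{L}
L=\lceil(N+2)(d+\log|\calX|)\rceil,\qquad\kappa=L|\Xi|,
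\end{equation}
and let $J$ be a sufficiently large integer.

The new network has input letters $(x,w)\in\calX\times\F^L$ and $N+2$ relays. An \emph{entry} is a triple $e=(p,i,\xi_p)$, where $p\in[N+1]$, $i$ is a time, and $\xi_p\in\calX_p$. For each entry, the broadcast channel independently draws a uniform \emph{token} $T_e\in\F^J$ and a uniformly random \emph{table} $O_e:\F^J\to\F^\kappa$. The \emph{pad} $Z_e=O_e(T_e)$ is split into $L$-bit blocks $Z_e[\xi]$, one for each $\xi\in\Xi$. At time $i$, the observations and links are as follows.
\begin{itemize}
\item Relay $p\le N+1$ sees $Y_{p,i}$, generated from $x_i$ as before, and its own tokens for time $i$. Its link has alphabet $\calX_p\times\F^J$.
\item Relay $N+2$ sees $x_i$, all tables for time $i$, and, for each $\xi$ that is correct for $x_i$, the \emph{ciphertext}
\begin{equation}\label{cipher}
w_i+\textstyle\sum_{p=1}^{N+1}Z_{(p,i,\xi_p)}[\xi].
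\end{equation}
Its link is large enough to carry this whole observation.
\end{itemize}

\begin{remark}
The code in Appendix~\ref{app:orth} has rate $L+d$ and zero error, and it uses the same CF message as in Remark~\ref{rem:sc}. The converse there gives $C(0)\le L+R_0+3$. For $k=1$ and $d\ge32$, the strong converse therefore fails in this network as well.
\end{remark}

\appendices

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}}\label{app:main}

Take $\gamma=1/(2d)$, let $\epsilon$ be given by Lemma~\ref{lem:compile}, and use $\Lambda=\lceil1/(\epsilon\gamma)\rceil$ groups.

\emph{Achievability:} The source uses the encoder of Lemma~\ref{lem:complete}. The CF reads $s$ from the observer and sends the $k$ parities $\sum_js_{\alpha,j}$. The guesser repeats them at every time. At time $i$, each group uses the $d$ certificates that Lemma~\ref{lem:complete} provides for $(1,i),\ldots,(d,i)$. Every reference, evaluation, or cube relay associated with a form $F$ applies $F$ to its observation and sends the result.

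A $D$-linear form is a polynomial of degree at most $D$, so it sums to zero over every $(D+1)$-dimensional cube. By multilinearity,
\[
\textstyle\sum_{\omega\in\F^D}F(\rho^\omega)=F(w_1,\ldots,w_D).
\]
Hence all groups pass, and $Y_i=(b_{1,i},\ldots,b_{d,i})=b(x_i)$ for every realization of the noise. Odd blocklengths are handled by ignoring one symbol. Since $|\calY|=2^d$, no rate above $d$ is achievable. Together with \eqref{order}, this proves statement~1.

\emph{Converse:} Fix $n$, the law of $X^n$, and relay encoders that do not use the CF. The guesser's input at each time is then a constant. Call a group \emph{reliable} at time $i$ if, given $(X^n,s)$, it passes at that time with probability at least $1-\epsilon$. This event is determined by $(X^n,s)$.

The groups are independent given $(X^n,s)$. If $m$ of them are unreliable at time $i$, then all groups pass with conditional probability at most $(1-\epsilon)^m$. Since $m(1-\epsilon)^m\le1/\epsilon$, the probabilities
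\[
\Pr(\text{all pass at time $i$, and this group is unreliable at $i$})
\]
sum over the groups to at most $1/\epsilon$. We may therefore fix one group for which their sum over $i$ is at most $n/(\epsilon\Lambda)\le\gamma n$.

Apply Lemma~\ref{lem:compile} to this group at each time $i$. Let $\phi_i(x^n)\in\F^d$ be the values of the resulting certificates. Let $\Gamma$ be the random set of times at which the group is reliable and all $d$ certificates are guess-free, and put
\[
\Phi=\big(\Gamma,(\phi_i(X^n))_{i\in\Gamma}\big).
\]
Fix a value of $\Gamma$, and let $\calC$ be the conditional support of $X^n$. Every certificate belonging to a time in $\Gamma$ satisfies \eqref{T1}--\eqref{T4} throughout $\calC$. By Lemma~\ref{lem:sound}, the tuple $(\phi_i(X^n))_{i\in\Gamma}$ takes at most $2^{\sqrt{2d}\,n}$ values on $\calC$. Thus
\begin{equation}\label{HPhi}
H(\Phi)\le n+\sqrt{2d}\,n.
\end{equation}

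Set $\Theta_i=0$ if $Y_i=0$. Set $\Theta_i=1$ if $i\in\Gamma$ and $Y_i=\phi_i(X^n)\ne0$. Otherwise set $\Theta_i=2$. If $\Theta_i=2$, then all groups pass, $Y_i$ is the output of the chosen group, and one of the following occurs.
\begin{itemize}
\item The chosen group is unreliable. These probabilities sum over $i$ to at most $\gamma n$.
\item It is reliable, and one of its certificates is not guess-free. That certificate accepts, so by Lemma~\ref{lem:sound} this has probability at most $2^{-k}$.
\item It is reliable, and its output differs from $\phi_i(X^n)$. This has probability at most $\gamma$.
\end{itemize}
Hence $\sum_i\Pr(\Theta_i=2)\le n(2^{-k}+1/d)$. Unless $\Theta_i=2$, the pair $(\Phi,\Theta_i)$ determines $Y_i$. Using \eqref{HPhi},
\begin{align*}
H(Y^n)&\le H(\Phi)+n\log3+d\textstyle\sum_i\Pr(\Theta_i=2)\\
&\le n\big(2^{-k}d+\sqrt{2d}+2+\log3\big)\le nR_0.
\end{align*}
Fano's inequality gives $C(0)\le R_0$, which proves statement~2.

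\emph{Proof of Corollary~\ref{cor:ratio}:} Consider any code of rate $R$ with a $k$-bit CF message. Some value $K_0$ satisfies
\[
\Pr(K=K_0,\ \hat M=M)\ge2^{-k}(1-P_e).
\]
As in~\cite[Lemma~6]{KK}, let the relays always act as though $K=K_0$. This code uses no cooperation and succeeds with probability at least $2^{-k}(1-P_e)$. By Fano's inequality, it has
\[
I(M;Y^n)\ge2^{-k}(1-P_e)nR-1.
\]
Repeated use of the code gives a memoryless channel from $M$ to $Y^n$, so an outer code shows that $C(0)\ge I(M;Y^n)/n$. Letting $n\to\infty$ and $P_e\to0$ yields $C^{(k)}\le2^kC(0)$. In particular, the networks of Theorem~\ref{thm:main} have $C(0)>0$. For them, $C^{(k)}/C(0)\ge d/R_0$, which tends to $2^k$ as $d\to\infty$.

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

\emph{The graph:} A theorem of Erd\H{o}s and Sachs~\cite{ES} implies that, for $d\ge2$, $g\ge3$, and even $n\ge2(2d)^g$, there is a simple $2d$-regular graph on $[n]$ with no cycle shorter than $g$. Take the largest $g$ allowed by $n$. Then $g\ge8$ and $n\le(2d)^{g+2}$. By Petersen's theorem, a $2d$-regular graph is an edge-disjoint union of $d$ spanning $2$-regular subgraphs. Orienting their cycles gives permutations $\sigma_1,\ldots,\sigma_d$ of $[n]$ such that each edge occurs exactly once as $\{j,\sigma_rj\}$.

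Let $\Pi$ be the multigraph whose vertices are the ordered pairs $(j,l)$ with $j\ne l$. For each such pair and each $r$, it has an edge that starts at $(j,l)$ and ends at $(\sigma_rj,\sigma_rl)$. Given labels $h_1,\ldots,h_n\in[q]$, \emph{retain} this edge if $h_j=h_l$. We claim that, for some labels, the retained edges form a forest when their directions are ignored.

Projection to the first coordinate maps the edges at $(j,l)$ bijectively to the edges at $j$. It therefore maps non-backtracking walks to non-backtracking walks. In the base graph, such a walk with fewer than $g$ edges has distinct vertices. Hence every cycle in $\Pi$ has at least $g$ edges, and it contains a path with $g-1$ edges whose vertices have distinct first coordinates. There are at most $n^2(2d)^{g-1}$ such paths.

Choose the labels independently and uniformly, and fix one such path. Each vertex is the start of at most two of its edges. For the whole path to be retained, a fixed set of at least $(g-1)/2$ of its vertices $(j,l)$ must satisfy $h_j=h_l$. Regard these pairs as the edges of a loopless graph on $[n]$. This graph has at least $(g-1)/2$ non-isolated vertices, so it contains a forest with at least $(g-1)/4$ edges. The path is thus retained with probability at most $q^{-(g-1)/4}$. By the union bound, a cycle is retained with probability at most
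\[
(2d)^{2g+4}(2d)^{g-1}(2d)^{-4(g-1)}=(2d)^{7-g}<1.
\]
This proves the claim. Fix such labels.

\emph{Encoding:} Let $\sigma_r$ act linearly on $\F^n$ by $\sigma_r1_j=1_{\sigma_rj}$. Given $b_1,\ldots,b_d$, put $b'_r=\sigma_rb_r$. Together with the fixed labels, this determines the names $a_j$. Put $a^+_{r,j}=a_{\sigma_rj}$ and $a^-_{r,j}=a_{\sigma_r^{-1}j}$. Then $\eta_{r,\sigma_rj}=\tau_{r,j}$, so $\eta_r^\nu=\sigma_r\tau_r^\nu$.

\emph{The certificate for $(r_0,i)$:} Let $\mu_{r_0}(t)=t_i$, and let $\mu_r=0$ for $r\ne r_0$. The value is then $b_{r_0,i}$. Set
\[
G_r(t,u)=\big(\textstyle\sum_jt_j\big)\mu_r(u),
\]
so that \eqref{T5} holds for the stated $\hat s$. Set $A(1_j,1_j)=0$ for all $j$. Choose the other entries of $A$ so that
\begin{equation}\label{forest}
A(1_j,1_l)+A(1_{\sigma_rj},1_{\sigma_rl})=\mu_r(1_l)
\end{equation}
whenever $j\ne l$ and $h_j=h_l$. There is one equation for each retained edge, so the system can be solved by working outward from a root of each tree.

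For both triples $(F,F',B)$ with index $r$, in order, define
\[
F'(v,u)=F(\sigma_ru,v),\qquad B(t,u,v)=F(t*\sigma_ru,v).
\]
Equations \eqref{T1}--\eqref{T3} hold because $\sigma_r$ preserves coordinatewise products, $b'_r=\sigma_rb_r$, and $\eta_r^\nu=\sigma_r\tau_r^\nu$. Also, $A''_r(t,u)=A(\sigma_rt,\sigma_ru)$.

It remains to check the coefficient of $t_ju_l$ in \eqref{T4} when $h_j=h_l=c$. If $j\ne l$, the first two terms contribute $\mu_r(1_l)$ by \eqref{forest}, the third contributes $\mu_r(1_l)$, and the fourth contributes zero. If $j=l$, the first two contribute zero and each of the last two contributes $\mu_r(1_j)$. In both cases the total is zero.

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

For fixed $(x^n,s,\hat s)$, each required equation is an identity in $(t,u,v)$, so all its coefficients vanish.

To prove statement~1, choose $r$ and $j$ such that the linear form $G_r(\cdot,1_j)$ is nonzero. In \eqref{T5}, the perturbation of the first term is affine and that of the second is constant. The coefficient of $t_j$ is therefore $G_r(s_\alpha,1_j)$ plus a constant that depends on neither $s$ nor $x^n$. Acceptance confines each of $s_1,\ldots,s_k$ to a fixed affine hyperplane, which gives the bound $2^{-k}$.

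We now prove statement~2. Regard all names, records, and bits as functions on $\calC$. Two of them are equal if they agree on all of $\calC$.

\emph{Classes:} Partition $[n]$ into \emph{name classes} according to the function $a_j$. For each $r$, also partition $[n]$ into \emph{tail classes} according to the function $\tau_{r,j}$. To a tail class $\calT$, associate the possibly empty set
\[
\calH=\{j:\eta_{r,j}=\tau_{r,l}\text{ for }l\in\calT\}.
\]
By the definition of the records, each of $\calT$ and $\calH$ is contained in a name class. Moreover, there is a single function $\beta=\beta_{r,\calT}$ with
\[
b_{r,l}=\beta\ \ (l\in\calT),\qquad b'_{r,j}=\beta\ \ (j\in\calH).
\]
All of these objects depend on $\calC$ alone. The value of a perturbed certificate is a constant plus
\begin{equation}\label{valueclasses}
\textstyle\sum_{r}\sum_{\calT}\mu_r(1_\calT)\,\beta_{r,\calT}.
\end{equation}

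\emph{An identity:} Fix one of the certificates in the statement, and a pair $(r,\calT)$ for which $\beta$ is not constant. We show that
\begin{equation}\label{key}
\mu_r(1_\calT)=A(1_\calT,1_\calT)+A(1_\calH,1_\calH).
\end{equation}
Let $(F,F',B)$ be either triple with index $r$. The perturbations in \eqref{T1} have degree at most two in $(t,u,v)$, so they do not affect the coefficient of $t_ju_lv_m$. Hence
\begin{equation}\label{support}
B(1_j,1_l,1_m)\ne0\quad\Longrightarrow\quad\eta_{r,j}=\tau_{r,l}.
\end{equation}

Next take the coefficient of $t_jv_m$ in \eqref{T2}. The perturbation of the first term has degree at most two in $(t,b_r,v)$, so its contribution does not depend on $b_r$. The perturbation of the second term is affine and contributes nothing. Therefore
\[
B(1_j,b_r,1_m)+b'_{r,j}F(1_j,1_m)
\]
is constant on $\calC$. For $j\in\calH$, \eqref{support} shows that this expression equals
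\[
\beta\cdot\big[B(1_j,1_\calT,1_m)+F(1_j,1_m)\big].
\]
Since $\beta$ is not constant, the bracket is zero. Summing over $j\in\calH$ gives $F(1_\calH,v)=B(1_\calH,1_\calT,v)$ for all $v$.

In the same way, for $l\in\calT$, the coefficient of $u_lv_m$ in \eqref{T3} shows that
\[
\beta\cdot\big[B(1_\calH,1_l,1_m)+F'(1_m,1_l)\big]
\]
is constant, so this bracket is zero too. Summing over $l\in\calT$ gives $F'(v,1_\calT)=B(1_\calH,1_\calT,v)$. Thus $F'(v,1_\calT)=F(1_\calH,v)$ for all $v$, including when $\calH$ is empty. Applying this to the two triples,
\begin{equation}\label{transport}
A''_r(1_\calT,1_\calT)=A'_r(1_\calH,1_\calT)=A(1_\calH,1_\calH).
\end{equation}

Finally, pick any $x^n\in\calC$. All positions in $\calT$ have the same label $c$ in $x^n$. The perturbations in \eqref{T4} are affine in $(t,u)$, and $G_r=0$. Summing the coefficients of $t_ju_l$ in \eqref{T4} over $j,l\in\calT$ gives
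\[
A(1_\calT,1_\calT)+A''_r(1_\calT,1_\calT)=\mu_r(1_\calT).
\]
With \eqref{transport}, this proves \eqref{key}.

\emph{Counting:} Call a name class \emph{large} if it has more than $\sqrt{2d}$ elements, and \emph{small} otherwise. Split the sum \eqref{valueclasses} into three parts.

The first part consists of the pairs $(r,\calT)$ with constant $\beta$, and it is constant. The second consists of the remaining pairs for which $\calT$ or $\calH$ meets a large class. For such a pair, $\beta$ is one of the $2d$ bits in the components $b,b'$ of the name of that class. So the second part lies in a fixed space with $2d$ generators per large class.

In the third part, each of $\calT$ and $\calH$ is empty or contained in a small class. By \eqref{key}, this part is a fixed linear function of the entries $A(1_j,1_l)$ for which $j$ and $l$ belong to the same small class. So it lies in a fixed space with $m^2$ generators per small class of size $m$.

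A class of size $m$, whether large or small, thus contributes at most $\sqrt{2d}\,m$ generators. The sizes sum to $n$, which completes the proof.

\section{Proof of Lemma~\ref{lem:compile}}\label{app:compile}

For a Boolean function $f$ on a finite-dimensional space over $\F$, the Gowers norm of order $D+1$ is
\[
\|f\|=\Big(\E_{z,\Delta}(-1)^{\sum_\lambda f(z+\lambda\cdot\Delta)}\Big)^{1/2^{D+1}}\in[0,1],
\]
where $z,\Delta_1,\ldots,\Delta_{D+1}$ are independent and uniform, and $\lambda$ ranges over $\F^{D+1}$. We use three known facts.
\begin{enumerate}
\item[(a)] For Boolean functions $f_\lambda$,
\[
\big|\E_{z,\Delta}(-1)^{\sum_\lambda f_\lambda(z+\lambda\cdot\Delta)}\big|\le\textstyle\prod_\lambda\|f_\lambda\|.
\]
This is the Gowers--Cauchy--Schwarz inequality~\cite[Sec.~11.1]{TV}.
\item[(b)] There are absolute constants $c_0,\epsilon_0>0$ such that, if $D\le3$, $\epsilon\le\epsilon_0$, and $\|f\|\ge1-2\epsilon$, then $f$ differs from some polynomial of degree at most $D$ on at most a fraction $c_0\epsilon$ of its domain~\cite{AKKLR}, \cite[Theorem~2]{BKSSZ}.
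\item[(c)] A nonzero polynomial over $\F$ of degree at most three is nonzero on at least $1/8$ of its domain. This is the minimum distance of the Reed--Muller code.
\end{enumerate}

Let $N_0$ be the number of relays in a group. Choose $\epsilon\le\epsilon_0$ so that
\[
(c_0N_0+1)\epsilon<\min\{\gamma,1/8\}.
\]
Call $(x^n,s)$ \emph{good} if, given this pair, the group passes with probability at least $1-\epsilon$. If no pair is good, there is nothing to prove.

\emph{Replacement by polynomials:} Given any $(x^n,s)$, the vectors $z,\Delta_1,\ldots,\Delta_{D+1}$ of each cube are independent and uniform. Since some pair is good, each cube sums to zero with probability at least $1-\epsilon$. Every relay of the group belongs to a cube. By (a) and (b), its function is within $c_0\epsilon$ of a polynomial of degree at most $D$, where $D$ is the number of arguments of its form. Fix one such polynomial for each relay, and replace the relay's function by it.

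Each relay's observation is uniform given $(x^n,s)$. So the replacement changes some input of the group with probability at most $c_0N_0\epsilon$. For a good pair, the modified group therefore fails with probability less than $1/8$.

Fix a good pair. The observations associated with bilinear and trilinear forms are affine in the noise bits of the group. Those associated with linear forms have degree at most two. Hence every check on the modified group is a polynomial of degree at most three in the noise. By (c), every check holds for all values of the noise.

\emph{Agreement in the top degree:} Let $f_\lambda$ be the polynomials in one cube. We have shown that
\[
\textstyle\sum_\lambda f_\lambda(z+\lambda\cdot\Delta)=0\quad\text{for all }z,\Delta.
\]
Write $\partial_yf(z)=f(z+y)+f(z)$. For $m=1,\ldots,D$ in turn, substitute $(z+y_m,\Delta_m+y_m)$ for $(z,\Delta_m)$ in the current identity, and add the result to that identity. This cancels the summands with $\lambda_m=1$ and applies $\partial_{y_m}$ to the others. Only the polynomials $f_{\rm ref}$ and $f_{\rm ev}$ of the reference and evaluation relays survive. Setting $\Delta_{D+1}=0$ gives
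\[
\partial_{y_1}\cdots\partial_{y_D}(f_{\rm ref}+f_{\rm ev})=0\quad\text{for all }y_1,\ldots,y_D.
\]
Hence $f_{\rm ref}+f_{\rm ev}$ has degree less than $D$.

\emph{The certificates:} Define each form from the polynomial of its reference relay by
\[
F(w_1,\ldots,w_D)=\textstyle\sum_{\omega\in\F^D}f_{\rm ref}(\omega_1w_1,\ldots,\omega_Dw_D).
\]
This is a $D$-fold derivative of a polynomial of degree at most $D$, so it is multilinear. Now consider a term involving $F$, and let $f_\omega$ be the polynomials of its evaluation relays. Define its perturbation by
\[
E(w_1,\ldots,w_D)=\textstyle\sum_\omega(f_\omega+f_{\rm ref})(\omega_1w_1,\ldots,\omega_Dw_D),
\]
which has degree less than $D$. These definitions do not depend on $(x^n,s)$.

When $\rho=0$, the modified relays evaluate the term as $F+E$. For a good pair, all checks hold for all noise values, and in particular when every $\rho$ is zero and $t,u,v$ are arbitrary. This proves statement~1. When $D=1$, each $f_\omega$ differs from the affine function $f_{\rm ref}$ by a constant, so the evaluation is $F+E$ for every $\rho$. The output of the modified group is therefore always the vector of values. The original group has the same output except with probability at most $c_0N_0\epsilon<\gamma$, which proves statement~2.

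\section{Proof of Theorem~\ref{thm:orth}}\label{app:orth}

\emph{Achievability:} The source chooses $x^n$ as in Appendix~\ref{app:main} and uses $w^n$ for a further $nL$ message bits. With $k$ bits from the CF, relays $1,\ldots,N$ compute the symbols $\xi_{p,i}$ that they would have sent in the original network. Relay $N+1$ sees $b_1,\ldots,b_d$, so it can compute the codeword and set $\xi_{N+1,i}=x_i$. The resulting tuple is correct at every time. Each of these relays sends its symbol and the corresponding token, and relay $N+2$ forwards its observation. The destination learns $x_i$, looks up the pads, and recovers $w_i$ from \eqref{cipher}. Hence
\begin{equation}\label{orthach}
C^{(k)}\ge L+d.
\end{equation}

\emph{Setup for the converse:} Fix a code without cooperation, with input $(X^n,W^n)$. Let $\bY=(Y_1^n,\ldots,Y_{N+1}^n)$ be the observations other than the tokens. Let $V=(V_1,\ldots,V_{N+1})$ be the blocks sent by the first $N+1$ relays. Let $T,O,Z,\bc$ denote all tokens, tables, pads, and ciphertexts. By Fano's inequality,
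\begin{equation}\label{fano}
nR(1-P_e)-1\le H(X^n)+I(W^n;V,O,\bc\,|X^n).
\end{equation}
The number of entries is $n\Sigma$, where $\Sigma=\sum_{p\le N+1}|\calX_p|$. Below, $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly in $n$ and in the code. Note that $L,\kappa,\Sigma$ do not depend on $J$. We write $\pi(\cdot|\cdot)$ for conditional probability mass functions.

We will twice use the following consequence of data processing for relative entropy. If an event has probability at most $2^{-\theta}$ under a law $Q$, then its probability under a law $P$ is at most
\begin{equation}\label{dp}
(D(P\|Q)+1)/\theta.
\end{equation}

\emph{Step 1: Each relay opens about $n$ entries at most.} Order the entries, and put $\Omega_e=(X^n,\bY,V,T_{<e})$. Call $e$ \emph{open} if
\[
\pi(T_e|\Omega_e)>2^{-\sqrt J},
\]
and \emph{closed} otherwise. Let $S$ be the random set of open entries.

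Write $T^{(p)}$ for the tokens of relay $p$. Given $(X^n,\bY)$, the pairs $(T^{(p)},V_p)$ are independent, and the law of the $p$th pair depends only on $Y_p^n$. For an entry of relay $p$, the law $\pi(\cdot|\Omega_e)$ therefore depends only on $Y_p^n$, $V_p$, and the earlier tokens of that relay. So each relay can determine which of its own entries are open. Also, by the chain rule,
\[
\sum_{e\text{ of }p}I(T_e;\Omega_e)=I(T^{(p)};V_p|Y_p^n)\le n(J+\log|\calX_p|).
\]
For each value of $\Omega_e$, at most $2^{\sqrt J}$ token values make $e$ open. Apply \eqref{dp} with $Q$ the product of the laws of $T_e$ and $\Omega_e$, and with $\theta=J-\sqrt J$. The expected number of open entries of relay $p$ is then at most
\begin{equation}\label{open}
n\,\frac{J+\log|\calX_p|+|\calX_p|}{J-\sqrt J}=n(1+o(1)).
\end{equation}

\emph{Step 2: The pads of closed entries are nearly uniform.} Let $\Omega'_e$ consist of $S$ and the tables and pads of all entries other than $e$. Since $O$ is independent of $(T,X^n,\bY,V)$,
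\begin{align*}
\textstyle\sum_eI(T_e;\Omega'_e|\Omega_e)
&\le I(T;S,O,Z|X^n,\bY,V)\\
&=I(T;S,Z|X^n,\bY,V,O)\\
&\le n\Sigma(1+\kappa).
\end{align*}
Call $e$ \emph{exposed} if
\[
\pi(T_e|\Omega_e)\le2^{-\sqrt J}\quad\text{and}\quad
\pi(T_e|\Omega_e,\Omega'_e)>2^{-\sqrt J/2}.
\]
Let $Q$ be the law obtained by keeping $(\Omega_e,\Omega'_e)$ and redrawing $T_e$ from $\pi(\cdot|\Omega_e)$. Under $Q$, these two inequalities hold together with probability at most $2^{\sqrt J/2}2^{-\sqrt J}$. The relative entropy of the true law from $Q$ is $I(T_e;\Omega'_e|\Omega_e)$. By \eqref{dp}, the expected number of exposed entries is at most $2n\Sigma(2+\kappa)/\sqrt J=n\,o(1)$.

The table $O_e$ is independent of $(T_e,\Omega_e,\Omega'_e)$, and it maps two distinct tokens to the same pad with probability $2^{-\kappa}$. Hence
\begin{multline*}
\E\big[\pi(Z_e|\Omega_e,\Omega'_e,O_e)\,\big|\,T_e,\Omega_e,\Omega'_e\big]\\
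\le\pi(T_e|\Omega_e,\Omega'_e)+2^{-\kappa}.
\end{multline*}
Put $\imath_e=-\log\pi(Z_e|\Omega_e,\Omega'_e,O_e)\ge0$. On the event that $e$ is closed and not exposed, Jensen's inequality gives
\[
\E[\imath_e|T_e,\Omega_e,\Omega'_e]\ge-\log\big(2^{-\sqrt J/2}+2^{-\kappa}\big)=\kappa-o(1).
\]

Now let $\Omega=(X^n,\bY,V,O,S,Z_S)$. When $e\notin S$, the variables $(\Omega_e,\Omega'_e,O_e)$ determine $\Omega$ and all pads other than $Z_e$. For each value of $S$, apply the chain rule and enlarge the conditioning. This gives
\begin{align}
H(Z_{S^c}|\Omega)&\ge\textstyle\sum_e\E\big[1\{e\notin S\}\,\imath_e\big]\nonumber\\
&\ge\kappa\,\E|S^c|-n\,o(1).\label{pads}
\end{align}

\emph{Step 3: Information about $W^n$.} Call a ciphertext \emph{open} if all $N+1$ entries in \eqref{cipher} are open, and \emph{closed} otherwise. Call a time \emph{unlocked} if it has an open ciphertext. Let $\zeta$ be the expected fraction of unlocked times, and let $N_c$ be the number of closed ciphertexts.

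The variable $\Omega$ determines which ciphertexts are open. Given $\Omega$, the open ciphertexts at time $i$ are functions of $W_i$. Hence
\[
H(\bc|\Omega)\le nL\zeta+L\,\E N_c.
\]
Different ciphertexts use disjoint blocks of the pads, and every closed ciphertext uses a block of a closed entry. Given $(\Omega,W^n)$, the closed ciphertexts are therefore the image of $Z_{S^c}$ under an affine map onto $\F^{LN_c}$. Such a map reduces entropy by at most $\kappa|S^c|-LN_c$. Since $W^n$ is independent of $(\Omega,Z)$ given $X^n$, \eqref{pads} yields
\[
H(\bc|\Omega,W^n)\ge L\,\E N_c-n\,o(1).
\]
By the same conditional independence,
\begin{align}
I(W^n;V,O,\bc\,|X^n)&\le I(W^n;\bc\,|\Omega)\nonumber\\
&\le n(L\zeta+o(1)).\label{infoW}
\end{align}

\emph{Step 4: The entropy of $X^n$.} Let $\xi_{p,i}$ be the first symbol of $\calX_p$ whose entry at time $i$ is open, or a fixed symbol if there is none. By Step~1, it is a function of $(Y_p^n,T^{(p)})$. Let $\delta$ be the expected fraction of times at which $(\xi_{1,i},\ldots,\xi_{N+1,i})$ is not correct for $X_i$.

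An unlocked time has at least $N+1$ open entries. If it has exactly $N+1$, then the chosen tuple is correct. By \eqref{open}, the expected fraction of times that are unlocked but not correct is at most $(N+1)(1-\zeta)+o(1)$. Adding the times that are not unlocked,
\begin{equation}\label{delta}
\delta\le(N+2)(1-\zeta)+o(1).
\end{equation}

The tokens are independent of $(X^n,\bY)$. For each value of $T$, the symbols $\xi_{p,i}$ with $p\le N$ define relay encoders without cooperation for the network of Theorem~\ref{thm:main}. So the outputs $\tilde Y_i=\psi(\xi_{1,i},\ldots,\xi_{N,i})$ satisfy $H(\tilde Y^n|T)\le nR_0$. Recall that $Y_{N+1,i}=b(X_i)$. At a correct time, $\tilde Y_i=Y_{N+1,i}$ and $\xi_{N+1,i}=X_i$. Applying Fano's inequality symbol by symbol,
\begin{align}
H(X^n)&\le H(\tilde Y^n|T)+H(Y_{N+1}^n|\tilde Y^n)\nonumber\\
&\qquad+H(X^n|Y_{N+1}^n,T)\nonumber\\
&\le n\big(R_0+2+\delta(d+\log|\calX|)\big)\nonumber\\
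&\le n\big(R_0+2+L(1-\zeta)+o(1)\big),\label{infoX}
\end{align}
where the last step uses \eqref{L} and \eqref{delta}.

Substituting \eqref{infoW} and \eqref{infoX} into \eqref{fano} eliminates $\zeta$. Fix $J$ so large that the total $o(1)$ term is at most one. Letting $n\to\infty$ and $P_e\to0$ gives $C(0)\le L+R_0+3$. Together with \eqref{R0} and \eqref{orthach}, this proves \eqref{gap}.

\end{document}
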